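# On Random Binning for Isotropic Kernels and the Optimal Variance in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier and random binning maps both spend one nonzero feature per point and per sample. Chen, Cheng, and Liu (2016) showed that binning is the more accurate of the two for tensor products of Polya kernels: its kernel estimate has second moment $k$, compared with at least $1$ for the Fourier map. In this paper, we allow weights inside the bins and determine the best second moment for a broad class of isotropic kernels, which contains the Matérn kernels of every smoothness.

We construct unbiased maps whose second moment is $O(k)$, with a constant independent of the dimension, and which can decay polynomially faster than $k$. At any prescribed distance, the second moment matches a high-dimensional lower bound up to a constant factor. For the Matérn kernel of smoothness $\nu$, the optimal order at a large distance $r$ is $r^{2\nu-1/2}e^{-\sqrt2\,r}$, whereas the kernel decays as $r^{\nu-1/2}e^{-r}$. For tensor powers of a Polya kernel, we show that ordinary binning is already asymptotically optimal.

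## 1 Introduction

Let $k$ be a continuous positive-definite function on $\mathbb R^d$ with $k(0)=1$. Bochner's theorem writes $k$ as a mixture of plane waves. If $k$ is a tensor product of even functions that decrease convexly to zero on $[0,\infty)$, Polya's criterion also writes it as a mixture of products of triangles. These two representations underlie the random Fourier and random binning maps of Rahimi and Recht [16]. Both maps have the form
$$z(x)=a(x)\,e_{h(x)},$$
where $a(x)\in\mathbb C$ and $h(x)\in\mathbb N$ are jointly measurable random functions and $e_1,e_2,\dots$ are orthonormal. The Fourier map has a single bin, and the binning map has $a\equiv1$.

We call any such $z$ a *weighted binning map*. Write
$$\tilde k(x,y)=\langle z(x),z(y)\rangle,\qquad M(x,y)=\mathbb E|\tilde k(x,y)|^2 .$$
The map is *unbiased* if $\mathbb E\tilde k(x,y)=k(x-y)$ for all $x,y$. In that case, let $K$ be the kernel matrix on points $x_1,\dots,x_n$, and let $\widetilde K^{(1)},\dots,\widetilde K^{(D)}$ come from independent copies of $z$. Summing the variances of the entries gives
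$$\mathcal E:=\mathbb E\Big\|\frac1D\sum_{l=1}^D\widetilde K^{(l)}-K\Big\|_F^2=\frac1D\Big(\sum_{i,j=1}^nM(x_i,x_j)-\|K\|_F^2\Big).\tag{1}$$

Chen, Cheng, and Liu [5, Theorems 7 and 8] evaluated (1) for the two maps. The complex Fourier map has $M=1$, the real one has $M=1+\frac12k(2(x-y))$, and binning has $M=k(x-y)$. Their comparison is confined to tensor products of Polya kernels, and they point out the difficulty of defining bins for other kernels. It also leaves open whether $M=k$ is the best that one nonzero feature can achieve.

We address both issues. By Schoenberg's theorem [17], a function of the Euclidean distance $r=|x-y|$ that is a kernel in every dimension and vanishes at infinity has the form
$$k(r)=\int_0^\infty e^{-sr^2/2}\,d\mu(s)\tag{2}$$
for a probability measure $\mu$ on $(0,\infty)$. The quantity that governs the variance turns out to be
$$k^\star(r)=\Big(\int_0^\infty(1+sr^2)^{1/4}\,e^{-sr^2/4}\,d\mu(s)\Big)^2.\tag{3}$$

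In Section 2 we define an isotropic counterpart of Polya's class. In Section 3 we show that it contains the Matérn, powered exponential, and generalized Cauchy families, and we evaluate $k^\star$ for each. In Section 4 we construct, for every kernel of the class, an unbiased map with
$$M(x,y)\le C\min\big\{k(r),\ k^\star(r)\log^2(e/k(r))\big\},$$
where $C$ does not depend on $d$. The logarithm can be removed at any one prescribed distance (Theorem 4). We then prove that the order $k^\star$ cannot be improved in high dimensions (Theorem 6).

Binning has been extended in other works. The Mondrian kernel [2] uses recursive partitions. O'Reilly and Tran [15] use oblique cuts to reach $e^{-|x-y|}$ and its scale mixtures, and Gorodissky and Wagner [8] treat exponential kernels in $\ell_p$ norms on bounded regions. These estimators are Bernoulli variables, so all of them have $M=k$. By a triangle inequality of Charikar [3], no unweighted binning applies to a nonconstant kernel that is differentiable at the origin.

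The closest construction is that of Kapralov et al. [10], who introduced weights inside the bins to obtain smooth kernels. Their kernels are tensor products built from a window $f$ of unit $L^2$ norm on a unit interval. Their map has $M(x,x)=(\int f^4)^d$, which is exponential in $d$ unless $|f|$ is constant. The hashing estimators of Charikar and Siminelakis [4] do cover isotropic kernels, but their weights depend on the pair $(x,y)$ and do not define a feature map. To our knowledge, neither a dimension-free bound $M=O(k)$ for smooth Matérn kernels nor a dimension-free bound $M=o(k)$ for $e^{-|x-y|}$ was previously available.

Our construction combines the ball carving of Andoni and Indyk [1], which is a dead leaves model in the sense of Matheron [12], with a Poisson process of paraboloids familiar from max-stable fields [9]. Our lower bound follows the noise-operator approach to locality-sensitive hashing [13, 14]. Its sharp order relies on the Gaussian case of Talagrand's convolution conjecture, due to Eldan and Lee [6] and Lehec [11]. Section 5 collects the conclusions.

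## 2 An Isotropic Counterpart of Polya's Class

Fourier transforms are normalized to be unitary. Constants $c,C$ may change from line to line and never depend on $d$.

### 2.1 Definition and a Criterion

For an integer $p\ge1$, the role of Polya's triangle is played by
$$q_p(r)=c_p\int_{\mathbb R}\frac{e^{-(1+\omega^2)r^2/2}}{(1+\omega^2)^p}\,d\omega=c_p\int_1^\infty e^{-sr^2/2}m_p(s)\,ds .$$
Here $m_p(s)=(s-1)^{-1/2}s^{-p}$ for $s>1$ and $m_p(s)=0$ otherwise, and $c_p$ is chosen so that $q_p(0)=1$. Let $\mathcal P_p$ consist of the kernels
$$k(r)=\int_0^\infty q_p(r/w)\,dF(w),\tag{4}$$
where $F$ is any distribution on $(0,\infty)$.

One has $q_1(r)=\operatorname{erfc}(r/\sqrt2)$. Thus $\mathcal P_1$ is Gneiting's class [7] of kernels that are, in every dimension, mixtures of overlap volumes of two equal balls. Larger values of $p$ admit smoother kernels.

The first integral defining $q_p$ gives, with constants depending on $p$,
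$$q_p(r)\asymp\frac{e^{-r^2/2}}{1+r}.\tag{5}$$
Rescaling the second integral gives
$$\int_\sigma^\infty e^{-sr^2/2}(s-\sigma)^{-1/2}s^{-p}\,ds=c_p^{-1}\sigma^{1/2-p}q_p(\sqrt\sigma\,r).\tag{6}$$
We also use Abel's identity
$$\int_t^s(s-\sigma)^{-1/2}(\sigma-t)^{-1/2}\,d\sigma=\pi,\qquad t<s.\tag{7}$$

**Proposition 1.** *If $\mu$ in (2) has a density $m$ such that $s^pm(s)$ is nondecreasing, then $k\in\mathcal P_p$.*

*Proof.* Because $m$ is integrable, $s^pm(s)\to0$ as $s\to0$. Hence $s^pm(s)=\lambda((0,s))$ almost everywhere, for a positive measure $\lambda$. By (7),
$$s^pm(s)=\int_0^s(s-\sigma)^{-1/2}\rho(\sigma)\,d\sigma,\qquad \rho(\sigma)=\frac1\pi\int_{(0,\sigma)}(\sigma-t)^{-1/2}\,d\lambda(t)\ge0 .$$
Insert this in (2) and apply (6). The resulting mixing measure has mass $k(0)=1$. ∎

### 2.2 Compensating for Overlaps

Making overlapping bins disjoint will divide the kernel by a factor close to one. The next lemma lets us cancel that factor exactly.

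**Lemma 2.** *Let $H$ be an even Schwartz function with $H(0)=0$, and let*
$$\beta(r)=\int_{\mathbb R}H(\omega)e^{-(1+\omega^2)r^2/2}\,d\omega .$$
*For all sufficiently small $\theta\ge0$, there is a finite positive measure $G_\theta$ on $[1,\infty)$ such that*
$$q_p(r)\,(1-\theta\beta(r))=\int q_{p+1}(\sqrt\sigma\,r)\,dG_\theta(\sigma).\tag{8}$$
*If $p\ge2$, then $\int\sqrt\sigma\,dG_\theta<\infty$.*

*Proof.* Write $\beta(r)=\int e^{-sr^2/2}f(s)\,ds$, where $f(s)=H(\sqrt{s-1})/\sqrt{s-1}$ for $s>1$ and $f(s)=0$ otherwise. The function $H(\omega)/\omega$ is odd and Schwartz. Therefore $f$ is absolutely continuous on $\mathbb R$, and for every $N$ and $s>1$,
$$|f(s)|\le C_Ns^{-N},\qquad |f'(s)|\le C_N(s-1)^{-1/2}s^{-N}.$$

The convolution $g=m_p*f$ vanishes for $s\le2$. Its derivative $g'=m_p*f'$ is bounded, by (7). For $s>4$, split the convolution at $s/2$ and integrate the first part by parts:
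$$g'(s)=m_p(s/2)f(s/2)+\int_1^{s/2}m_p'(s-t)f(t)\,dt+\int_{s/2}^{s-1}m_p(s-t)f'(t)\,dt=O(s^{-p-3/2}).$$
The same splitting gives $g(s)=O(s^{-p-1/2})$.

Consequently, $J(s)=s^{p+1}g(s)$ satisfies $J(1)=0$ and $|J'(s)|\le Cs^{-1/2}$. By (7), the function
$$\rho(\sigma)=\frac1\pi\int_1^\sigma(\sigma-t)^{-1/2}J'(t)\,dt$$
is bounded, and $J(s)=\int_1^s(s-\sigma)^{-1/2}\rho(\sigma)\,d\sigma$. Moreover,
$$s^{p+1}m_p(s)=(s-1)^{-1/2}+\frac12\int_1^s(s-\sigma)^{-1/2}\,d\sigma .$$
Combining the last two identities yields
$$m_p(s)-\theta g(s)=m_{p+1}(s)+\int_1^s(s-\sigma)^{-1/2}s^{-p-1}\Big(\frac12-\theta\rho(\sigma)\Big)d\sigma .$$
Integrate against $c_pe^{-sr^2/2}$ and use (6). This proves (8) with
$$G_\theta=\frac{c_p}{c_{p+1}}\Big[\delta_1+\sigma^{-p-1/2}\Big(\frac12-\theta\rho(\sigma)\Big)d\sigma\Big].$$
The measure is positive when $\theta\|\rho\|_\infty\le1/2$, and the integrability claims follow from the formula. ∎

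*Remark.* Taking $\theta=0$ shows that $\mathcal P_p\subset\mathcal P_{p+1}$.

## 3 Example Kernels

In this section, implied constants depend on the parameters of the kernel.

### 3.1 Matérn Kernels

For $\nu>0$, let $k(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, where $K_\nu$ is the modified Bessel function. The standard integral
$$\int_0^\infty s^{-\nu-1}e^{-sr^2/2-1/(2s)}\,ds=2r^\nu K_\nu(r)$$
holds for $r>0$ and every real $\nu$. It shows that $m(s)\propto s^{-\nu-1}e^{-1/(2s)}$. By Proposition 1, $k\in\mathcal P_p$ whenever $p\ge\nu+1$.

To evaluate (3), use $(1+sr^2)^{1/4}\asymp1+s^{1/4}r^{1/2}$ and apply the same integral with orders $\nu$ and $\nu-1/4$. Both Bessel functions have order $r^{-1/2}e^{-r}$ at infinity, so
$$k^\star(r)\asymp(1+r)^{2\nu-1/2}e^{-\sqrt2\,r}.\tag{9}$$

### 3.2 Powered Exponential Kernels

For $k(r)=e^{-r^\alpha}$ with $0<\alpha<2$, the density $m$ is one-sided stable of index $\alpha/2$. It is smooth, positive, and unimodal on $(0,\infty)$, with $m(0+)=0$. Its series expansion gives $sm'(s)/m(s)\to-1-\alpha/2$ at infinity [18]. Hence $sm'/m$ is bounded below, and Proposition 1 applies for some $p$.

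Let $X=1+sr^2$ under the probability measure proportional to $e^{-sr^2/4}d\mu(s)$. Then
$$k^\star(r)=k(r/\sqrt2)^2\,(\mathbb EX^{1/4})^2 .$$
Differentiating the Laplace transform twice gives $\mathbb EX\asymp1+r^\alpha$ and $\mathbb EX^2\asymp(1+r^\alpha)^2$. Hölder's inequality then gives $\mathbb EX^{1/4}\asymp(1+r)^{\alpha/4}$.

### 3.3 Generalized Cauchy Kernels

For $0<\alpha<2$ and $\gamma>0$, the kernel $(1+r^\alpha)^{-\gamma}$ is a scale mixture of $e^{-r^\alpha}$, so it lies in the same class $\mathcal P_p$. Here $1\le\mathbb EX^{1/4}\le\mathbb EX\le1+2\alpha\gamma$, which gives $k^\star\asymp k^2$.

### 3.4 Summary

| Kernel | Order of $k(r)$, $r\ge1$ | Order of $k^\star(r)$, $r\ge1$ |
|---|---|---|
| Exponential | $e^{-r}$ | $r^{1/2}e^{-\sqrt2\,r}$ |
| Matérn | $r^{\nu-1/2}e^{-r}$ | $r^{2\nu-1/2}e^{-\sqrt2\,r}$ |
| Powered exponential | $e^{-r^\alpha}$ | $r^{\alpha/2}\exp(-2^{1-\alpha/2}r^\alpha)$ |
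| Generalized Cauchy | $r^{-\alpha\gamma}$ | $r^{-2\alpha\gamma}$ |

## 4 Random Feature Maps

We first build a map for $q_p$, then mix over scales, and finally prove the lower bounds.

### 4.1 A Map for the Basic Kernel

Associate with $(\zeta,v)\in\mathbb R\times\mathbb R^d$ the paraboloid $u(x)=\zeta-|x-v|^2$. Equip the paraboloids with the measure
$$d\Lambda=(2/\pi)^{d/2}e^{-2\zeta}\,d\zeta\,dv .$$
The sets $\{u>0\}$ are balls, and the bins will be carved from them.

Fix $x,y$ at distance $r>0$. In the variables $t=u(x)$ and $Z=2(v-x)$, the measure $\Lambda$ is the product of $e^{-2t}dt$ and the standard Gaussian law. Moreover, $u(y)=t-r^2+\langle Z,y-x\rangle$. Hence $(u(x),u(y))$ has the density
$$e^{-r^2/2}\,e^{-t-t'}\gamma_r(t-t'),$$
where $\gamma_r$ is the $N(0,r^2)$ density. This expression does not involve $d$.

For a real function $\psi$ such that $\phi(t)=e^{-t}\psi(t)$ lies in $L^1\cap L^2$, we obtain
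$$\begin{aligned}
[\psi](r):=\int\psi(u(x))\psi(u(y))\,d\Lambda&=e^{-r^2/2}\iint\phi(t)\phi(t')\gamma_r(t-t')\,dt\,dt'\\
&=\int|\hat\phi(\omega)|^2e^{-(1+\omega^2)r^2/2}\,d\omega .
\end{aligned}\tag{10}$$
By Plancherel's theorem, the last expression is also valid at $r=0$.

Let $p\ge2$. We apply (10) to two kinds of functions.

*Weights.* Let $\phi(t)$ be the multiple of $t_+^pe^{-t}$ with unit $L^2$ norm, so that $|\hat\phi(\omega)|^2=c_{p+1}(1+\omega^2)^{-p-1}$. For $\sigma\ge1$, put $\psi_\sigma(t)=e^t\sigma^{1/4}\phi(\sqrt\sigma\,t)$. Then
$$e^{-(\sigma-1)r^2/2}\,[\psi_\sigma](r)=q_{p+1}(\sqrt\sigma\,r).\tag{11}$$

*Cutoff.* Choose a smooth real function $b$ with $b=0$ on $(-\infty,-1]$, $b=1$ on $[0,\infty)$, and $\int e^{-t}b(t)\,dt=0$. The last condition is arranged by subtracting a bump supported in $(-1,0)$. Since $e^{-t}b(t)$ is a Schwartz function with zero integral, $\beta=[b]$ satisfies the hypothesis of Lemma 2. Put
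$$\chi=1-b,\qquad B_1=\int b(t)e^{-2t}\,dt,\qquad B_2=\int(\chi(t)^4-1)e^{-2t}\,dt .$$

Fix $\tau>0$ so small that $\tau(2|B_1|+\beta(0)+|B_2|)\le1/2$ and Lemma 2 applies with $\theta=\tau/(1+2\tau B_1)$. Let $|G_\theta|$ be the total mass of $G_\theta$. Draw the following independently:

1. A Poisson process $\{(t_i,u_i)\}$ of times $t_i>0$ and paraboloids, with intensity $\tau\,dt\,d\Lambda$.
2. A number $\sigma$ with law $G_\theta/|G_\theta|$.
3. A vector $\xi\sim N(0,I_d)$ and a phase $\varphi$ uniform on $[0,2\pi]$.

The map has one coordinate for each Poisson point:
$$z_i(x)=\sqrt{\frac{2|G_\theta|}{\theta}}\,\cos\!\big(\sqrt{\sigma-1}\,\langle\xi,x\rangle+\varphi\big)\;e^{-t_i/2}\,\psi_\sigma(u_i(x))\prod_{j:\,t_j<t_i}\chi(u_j(x)).\tag{12}$$
The paraboloids that exceed $-1$ somewhere on a given bounded set have finite $\Lambda$-measure. Thus, almost surely, each product has locally only finitely many factors different from $1$.

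**Theorem 3.** *For $p\ge2$ and every $d$, formula (12) defines a real unbiased weighted binning map for $q_p$. It satisfies $M(x,y)\le C_p\,q_p(|x-y|)$.*

*Proof.* If $z_i(x)\ne0$, then $u_i(x)>0$. Hence $\chi(u_i(x))=0$, and all later coordinates vanish at $x$. The times are almost surely distinct, so at most one coordinate is nonzero at each point.

Given $\sigma$, the random function $\sqrt2\cos(\sqrt{\sigma-1}\langle\xi,x\rangle+\varphi)$ has covariance $e^{-(\sigma-1)r^2/2}$. The product formula for Poisson processes gives
$$\mathbb E\prod_{t_j<t}\chi(u_j(x))\chi(u_j(y))=\exp\{-\tau t\,(2B_1-\beta(r))\}.$$
By the Mecke formula, (11), and (8),
$$\begin{aligned}
\mathbb E\tilde k(x,y)&=\frac\tau\theta\int q_{p+1}(\sqrt\sigma\,r)\,dG_\theta(\sigma)\int_0^\infty e^{-t(1+2\tau B_1-\tau\beta(r))}\,dt\\
&=\frac\tau\theta\cdot\frac{q_p(r)(1-\theta\beta(r))}{(1+2\tau B_1)(1-\theta\beta(r))}=q_p(r).
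\end{aligned}$$
For $x=y$ all terms are nonnegative. That case and the Cauchy–Schwarz inequality justify the interchanges for general $x,y$.

For the second moment, note that $\tilde k(x,y)^2=\sum_iz_i(x)^2z_i(y)^2$. By the arithmetic–geometric mean inequality,
$$\int\big(\chi(u(x))^2\chi(u(y))^2-1\big)\,d\Lambda\le B_2 .$$
The same two Poisson formulas therefore give
$$M(x,y)\le C_p\int[\psi_\sigma^2](r)\,dG_\theta(\sigma)\int_0^\infty e^{-2t+\tau B_2t}\,dt .$$

Since $\sigma\ge1$,
$$e^{-t}\psi_\sigma(t)^2\le C_p\sqrt\sigma\,(\sqrt\sigma\,t)_+^{2p}\,e^{-\sqrt\sigma\,t}.$$
The right-hand side has $L^1$ norm at most $C_p$ and squared $L^2$ norm at most $C_p\sqrt\sigma$. Using $\|\gamma_r\|_1=1$ and $\|\gamma_r\|_\infty\le1/r$ in (10), we find
$$[\psi_\sigma^2](r)\le C_p\,e^{-r^2/2}\min\{\sqrt\sigma,\,1/r\}.$$
The claim follows from $\int\sqrt\sigma\,dG_\theta<\infty$ and (5). ∎

### 4.2 Mixing the Scales

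Drawing the scale from $F$, as ordinary binning does, already gives $M\le C_pk$. A smaller second moment results from drawing wide bins more often and reducing their weights.

**Theorem 4.** *Let $k\in\mathcal P_p$, $d\ge1$, and $r_0>0$. There is a real unbiased weighted binning map for $k$ on $\mathbb R^d$ such that, with $r=|x-y|$,*
$$M(x,y)\le C_p\min\big\{k(r),\ k^\star(r)\log^2(e/k(r))\big\}\quad\text{for all }x,y,\tag{13}$$
$$M(x,y)\le C_p\,k^\star(r_0)\quad\text{whenever }r\ge r_0.\tag{14}$$
*The constant $C_p$ depends only on $p$.*

*Proof.* Since $\mathcal P_1\subset\mathcal P_2$, we may assume $p\ge2$. Let $w(t)$, $0<t<1$, be a nonincreasing function whose law under Lebesgue measure is the distribution $F$ in (4). Define
$$Q_r(t)=q_p(r/w(t)),\qquad S(r)=\int_0^1\sqrt{Q_r(t)}\,dt .$$
Then $Q_r(t)$ is nonincreasing in both variables, $\int_0^1Q_r=k(r)$, and $k(r)\le S(r)\le1$.

Because $m_p$ is supported on $[1,\infty)$, estimate (5) gives
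$$\sqrt{q_p^\star(r)}\ge(1+r^2)^{1/4}q_p(r/\sqrt2)\ge C_p^{-1}\sqrt{q_p(r)} .$$
By (3), $\sqrt{k^\star(r)}=\int\sqrt{q_p^\star(r/w)}\,dF(w)$. Hence
$$S(r)^2\le C_p\,k^\star(r).\tag{15}$$

Let $z^0$ be the map of Theorem 3. Draw $t$ independently from the probability density
$$g(t)=\frac1{2t\log^2(e/t)}+\frac{\sqrt{Q_{r_0}(t)}}{2S(r_0)},\qquad0<t<1,$$
and put $z(x)=g(t)^{-1/2}z^0(x/w(t))$. This map is unbiased for $k$, and
$$M(x,y)\le C_p\int_0^1\frac{Q_r(t)}{g(t)}\,dt .$$

For $r\ge r_0$, the second term of $g$ bounds the integral by $2S(r_0)^2$. Together with (15), this proves (14). The first term of $g$ is at least $e/8$, which proves $M\le C_pk(r)$.

Finally, monotonicity gives $v:=t\sqrt{Q_r(t)}\le\min\{t,S(r)\}$. The function $v\log^2(e^2/v)$ increases on $(0,1]$, so
$$\frac{Q_r(t)}{g(t)}\le2\sqrt{Q_r(t)}\;v\log^2\frac{e^2}{v}\le2\sqrt{Q_r(t)}\;S(r)\log^2\frac{e^2}{S(r)} .$$
Integrating, and using (15) and $S(r)\ge k(r)$, completes the proof of (13). ∎

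### 4.3 A Matching Lower Bound

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $Tf(x)=\mathbb Ef(x+Z)$. We use the following theorem of Lehec [11], which sharpens that of Eldan and Lee [6]. If $f$ is smooth and positive, $\mathbb Ef(Z)=1$, and $\nabla^2\log f\succeq-2I$, then
$$\Pr(f(Z)>t)\le\frac{C}{t\sqrt{\log t}},\qquad t>1,\tag{16}$$
with an absolute constant $C$.

The main step is a deterministic inequality for a single bin.

**Lemma 5.** *Let $a\in L^2(\mathbb R^d)$ vanish outside a set $U$ of finite measure. Put $\Phi(\omega)=(1+|\omega|^2)^{1/4}e^{-|\omega|^2/2}$. Then, with an absolute constant $C$,*
$$\int\Phi(\omega)|\hat a(\omega)|^2\,d\omega\le C\,|U|^{1/2}\,\big\|T(|a|^2)\big\|_2 .$$

*Proof.* Assume $a\ne0$. Set $Y=T(|a|^2)$ and $B=|U|^{1/2}\|Y\|_2$. By the Cauchy–Schwarz inequality,
$$\int_UY\le B,\qquad\int Y\,T1_U\le B.\tag{17}$$
Define $\ell(x)=\log(e/T1_U(x))\ge1$, and let $\ell_*(x)$ be the smallest median of $\ell(x+Z)$.

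*Step 1: a logarithmic gain over (17).* The function $e^{|x|^2/2}Y(x)$ is the Laplace transform of a positive measure, so $\nabla^2\log Y\succeq-I$. Thus (16) applies to $f=Y(x+\cdot)^2/T(Y^2)(x)$ for each $x$. With $\varepsilon=T1_U(x)$, integration of the tail bound gives, for every $y>1$,
$$\mathbb E\big[1_U(x+Z)\sqrt{f(Z)}\big]\le\varepsilon y+\frac{C}{y\sqrt{\log y}} .$$
Choose $y=2\varepsilon^{-1/2}\ell(x)^{-1/4}$, for which $\log y\ge\ell(x)/4$. We obtain the pointwise bound
$$\ell^{1/4}\,T(1_UY)\le C\sqrt{T1_U\cdot T(Y^2)} .$$
The integral of the right-hand side is at most $CB$. The operator $T$ is symmetric, and $T(\ell^{1/4})\ge\ell_*^{1/4}/2$. Therefore
$$\int_U\ell_*^{1/4}\,Y\le CB.\tag{18}$$

*Step 2: concentration of $\ell$.* The vector $v=\nabla\log T1_U(x)$ equals $\mathbb E[Z\mid x+Z\in U]$. By Jensen's inequality,
$$e^{|v|^2}\le\mathbb E\big[e^{\langle v,Z\rangle}\mid x+Z\in U\big]\le e^{|v|^2/2}/T1_U(x).$$
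Hence $|\nabla\ell|^2\le2\ell$, and $\sqrt\ell$ is $2^{-1/2}$-Lipschitz. Gaussian concentration about the median gives
$$\Pr\big(\sqrt{\ell(x+Z)}>\sqrt{\ell_*(x)}+t\big)\le e^{-t^2},\qquad t\ge0 .$$
Integrate this tail from $t=2\sqrt{\ell_*(x)}$. Since $T(e^{-\ell})\ge e^{-\ell_*}/2$, we get
$$\mathbb E\big[\sqrt{\ell(x+Z)}\;1\{\ell(x+Z)>9\ell_*(x)\}\big]\le Ce^{-\ell_*(x)}\le C\,T(T1_U)(x).\tag{19}$$

*Step 3: Hermite expansion.* Let $W_N(x)$ be the squared Gaussian $L^2$ norm of the degree-$N$ Hermite component of $a(x+\cdot)$. Then $\sum_NW_N=Y$. The normalized Hermite coefficient of multi-index $\alpha$ is $\partial^\alpha Ta(x)/\sqrt{\alpha!}$, so Plancherel's theorem gives
$$\int W_N(x)\,dx=\int e^{-|\omega|^2}\frac{|\omega|^{2N}}{N!}|\hat a(\omega)|^2\,d\omega .$$
If $\Pi$ is Poisson with mean $|\omega|^2/2$, then
$$\mathbb E(1+\Pi)^{1/4}\ge\big(\mathbb E(1+\Pi)^{-1}\big)^{-1/4}\ge\big((1+|\omega|^2)/3\big)^{1/4}.$$
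It follows that
$$\int\Phi|\hat a|^2\le C\int\sum_N(1+N)^{1/4}2^{-N}W_N(x)\,dx .$$

The terms with $N>2\ell(x)$ sum to at most $Ce^{-\ell(x)}Y(x)$, whose integral is at most $CB$ by (17). For the remaining terms we use $1+N\le3\ell(x)$ and Mehler's formula
$$\sum_N2^{-N}W_N(x)=\mathbb E\big[a(X)\overline{a(X')}\big].$$
Here $X=x+Z$ and $X'=x+Z'$, where $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $I/2$. It remains to show that
$$\int\ell(x)^{1/4}\,\mathbb E\big[|a(X)||a(X')|\big]\,dx\le CB.\tag{20}$$

*Step 4: proof of (20).* Under the product of $dx$ and the law of $(Z,Z')$, the point $X$ is distributed according to Lebesgue measure. Given $X$, each of $x$ and $X'$ has law $N(X,I)$. The roles of $X$ and $X'$ are symmetric.

On the set where $\ell(x)\le9\min\{\ell_*(X),\ell_*(X')\}$, the integrand is at most
$$\ell_*(X)^{1/4}1_U(X)|a(X')|^2+\ell_*(X')^{1/4}1_U(X')|a(X)|^2 .$$
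This integrates to $2\int_U\ell_*^{1/4}Y$, which is at most $CB$ by (18).

On the set where $\ell(x)>9\ell_*(X)$, the integrand is at most
$$1_U(X)|a(X')|^2+\sqrt{\ell(x)}\,|a(X)|^2 .$$
By (19), the integral over this set is at most
$$\int_UY+C\int|a|^2\,T(T1_U)=\int_UY+C\int Y\,T1_U\le CB .$$
The set where $\ell(x)>9\ell_*(X')$ is handled symmetrically. ∎

We now sum over the bins. A set of points is called *$r$-separated* if all its pairwise distances are at least $r$. The next theorem assumes neither stationarity of the map nor any regularity of the bins.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $k$ be any kernel of the form (2), and fix $r>0$, $n\ge2$, and a sequence $A_d=e^{o(d)}$. For all sufficiently large $d$, every unbiased weighted binning map on $\mathbb R^d$ with $\sup_xM(x,x)\le A_d$ admits an $r$-separated set $x_1,\dots,x_n$ such that*
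$$\sum_{i\ne j}M(x_i,x_j)\ge c\,n(n-1)\,k^\star(r).$$

*Proof.* By the Cauchy–Schwarz inequality, $M\le A_d$ everywhere. By continuity, we may fix $r'>r$ with $k^\star(r')\ge k^\star(r)/2$. Put $\eta=r'/\sqrt{2d}$ and
$$R(x)=\mathbb E\,M\big(\eta(x+Z_1),\eta(x+Z_2)\big),$$
where $Z_1,Z_2,\dots$ are independent standard Gaussian vectors.

For a cube $Q$, the functions $a_j(x)=z_j(\eta x)1_Q(x)$ are almost surely square integrable, and they are nonzero on disjoint subsets of $Q$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\Big(\frac1{|Q|}\,\mathbb E\sum_j\int\Phi|\hat a_j|^2\Big)^2\le\frac C{|Q|}\,\mathbb E\sum_j\big\|T(|a_j|^2)\big\|_2^2.\tag{21}$$
We let $Q$ grow with $d$ fixed.

The kernel $k(\eta|x|)$ is the characteristic function of $\Omega=\eta\sqrt s\,Z$, where $s\sim\mu$ is independent of $Z$. Unbiasedness gives
$$\mathbb E\sum_j|\hat a_j(\omega)|^2=\mathbb E\,|\widehat{1_Q}(\omega-\Omega)|^2 .$$
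Since $|\widehat{1_Q}|^2/|Q|$ is an approximate identity, the left-hand side of (21) tends to $(\mathbb E\Phi(\Omega))^2$.

For the right-hand side, note that $\sum_j|z_j(x)|^2|z_j(y)|^2=|\tilde k(x,y)|^2$. Hence $\mathbb E\sum_j[T(|a_j|^2)(x)]^2$ is at most $R(x)$ and also at most $A_d\,T1_Q(x)$. Use the first bound inside $Q$ and the second outside, where $\int_{Q^c}T1_Q=o(|Q|)$. We conclude that
$$(\mathbb E\Phi(\Omega))^2\le C\sup_xR(x).$$

The left-hand side does not depend on the map. As $d\to\infty$, the variable $|\Omega|^2$ converges in law to $sr'^2/2$. Thus the left-hand side tends to a limit that is at least $k^\star(r')/\sqrt2$. For a suitable absolute $c$ and all large $d$, some $x$ therefore has $R(x)\ge2c\,k^\star(r)$.

Take $x_i=\eta(x+Z_i)$. The average of $M(x_i,x_j)$ over $i\ne j$ has expectation $R(x)$. Each $|x_i-x_j|^2$ is distributed as $r'^2\chi_d^2/d$, so the points fail to be $r$-separated with probability at most $n^2e^{-\delta d}$, where $\delta>0$ depends only on $r'/r$. This event contributes at most $A_dn^2e^{-\delta d}=o(1)$ to the expectation. Some $r$-separated outcome therefore has average at least $c\,k^\star(r)$. ∎

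For the Matérn family, the two theorems determine the order of the Frobenius error on separated data.

**Corollary 7.** *Let $k$ be the Matérn kernel of smoothness $\nu$. Let $r$ be sufficiently large in terms of $\nu$, and let $n\ge1/k^\star(r)$. In every dimension, there is an unbiased weighted binning map with $M(x,x)\le C_\nu$ such that every $r$-separated set of $n$ points has*
$$\mathcal E\le C_\nu\,\frac{n^2}{D}\,r^{2\nu-1/2}e^{-\sqrt2\,r}.$$
*For all sufficiently large $d$, every map as in Theorem 6 satisfies the reverse inequality, with a constant $c_\nu>0$, on some such set.*

*Proof.* Theorem 4 with $r_0=r$ and (1) give $D\mathcal E\le C_\nu(n+n^2k^\star(r))$. On the set supplied by Theorem 6, we have $D\mathcal E\ge n(n-1)(c\,k^\star(r)-k(r)^2)$. Now apply (9), noting that $k(r)^2=o(k^\star(r))$. ∎

By comparison, on a regular simplex of side $r$, the Fourier map has error of order $n^2/D$. Every unweighted binning map for the case $\nu=1/2$ has error of order $n^2e^{-r}/D$.

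### 4.4 Tensor-Product Kernels

The gain over $M=k$ comes from the fact that two orthogonal steps of length $r/\sqrt2$ span a distance $r$, while $k(r/\sqrt2)^2$ can be much smaller than $k(r)$. A tensor-product kernel is multiplicative over steps in disjoint coordinates, which leaves no such room. The next result shows that the value $M=k$ found in [5] is then asymptotically optimal, including its constant.

**Theorem 8.** *Let $k(x)=\prod_{i=1}^dk_1(x_i)$ for a Polya kernel $k_1$, and consider an unbiased weighted binning map with $\sup_xM(x,x)\le A$. Let $v\in\mathbb R^m$ with $2m\le d$. Then*
$$\sup\,\big[M(x,y)-k(x-y)\big]\ge-\frac{Am^2}{d},$$
*where the supremum is over all pairs such that $x-y$ is a signed permutation of $(v,v,0,\dots,0)$.*

*Proof.* Let $V,V'$ be independent uniform signed permutations of $(v,0,\dots,0)$. Then $k(V)$ equals a constant $\kappa$. Put
$$N(x,y)=\mathbb E\big[|a(y)|^2\,1\{h(x)=h(y)\}\big]\in[0,1].$$
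The arithmetic–geometric mean inequality gives $2\kappa\le N(x,x+V)+N(x+V,x)$. Average over $V$ and over $x$ in growing cubes. Since $V$ is bounded and symmetric, we obtain $\kappa\le\sup_x\mathbb E_VN(x,x+V)$.

For fixed $x$, let $W=\mathbb E_V[|a(x+V)|^21\{h(x+V)=h(x)\}]$. Two points in the bin of $x$ share a bin, so
$$\big(\mathbb E_VN(x,x+V)\big)^2=(\mathbb EW)^2\le\mathbb EW^2\le\mathbb E_{V,V'}M(x+V,x+V').$$
The positions occupied by $V$ and $V'$ overlap with probability at most $m^2/d$, and on that event we use $M\le A$. Otherwise $V-V'$ is a signed permutation of $(v,v,0,\dots,0)$, and $k(V-V')=\kappa^2$. ∎

### 4.5 Discussions

Maps can be multiplied. The tensor product of two independent weighted binning maps is again such a map, and both the kernels and the second moments multiply. Theorem 4 therefore combines with the result of [5] to cover products of an isotropic kernel and a tensor-product Polya kernel.

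For smooth kernels, a constant larger than one in $M\le Ck$ is unavoidable. Indeed, $M(x,x)=1$ forces $|a(x)|=1$ almost surely. If this holds for all $x$, then $1-M(x,y)=\Pr(h(x)\ne h(y))$ is a pseudometric bounded by $1-k$, as in [3]. When $1-k(r)=o(r)$, subdividing a segment shows that this pseudometric vanishes, so $M\equiv1$. We have not optimized $C_p$, and for nearby points our variance may exceed that of the Fourier map. The improvement concerns pairs whose kernel value is small.

The Gaussian kernel lies in no class $\mathcal P_p$. However, the definition of $q_p$ gives, for $p\ge2$,
$$0\le e^{-r^2/2}-q_p(r)\le c_p\int\frac{\omega^2\,d\omega}{(1+\omega^2)^p}=\frac1{2p-3}.$$
Every kernel (2) is thus uniformly within $1/(2p-3)$ of a member of $\mathcal P_p$.

Finally, as in [5], cost is measured by the number of independent samples, which bounds the number of nonzeros per point. Locating the bin in (12) is more expensive than rounding to a grid, and we claim no bound on that cost. We also leave open how much of the factor $\log^2(e/k)$ in (13) is needed when one map must serve all distances.

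## 5 Summary of Contributions and Conclusion

First, the advantage of binning over Fourier sampling extends, up to a dimension-free constant, from tensor products of Polya kernels to a class of isotropic kernels of arbitrary finite smoothness. The maps are exactly unbiased and keep at most one nonzero per point and per sample (Theorems 3 and 4).

Second, the second moment $k$ of ordinary binning is not optimal for the standard kernels in this class. At a prescribed distance in high dimensions, the optimal order is the function $k^\star$ in (3) (Theorems 4 and 6). For Matérn kernels, this raises the exponential rate of decay from $1$ to $\sqrt2$ and fixes the polynomial factor as well (Corollary 7).

Third, for tensor powers of a Polya kernel, weights with a bounded fourth moment give no uniform improvement on ordinary binning as the dimension grows (Theorem 8).
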